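# Limits of Distance-Based Pruning in Local Gaussian Process Search with a Nugget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Gaussian process approximation predicts from $n$ of $N$ design points, chosen greedily to reduce the predictive variance. Sung, Gramacy and Haaland accelerate this search by discarding distant candidates. This paper establishes limits on such pruning when the model has a fixed positive nugget, the dimension $d$ is fixed, and the design is locally uniform with $N\to\infty$. For the Gaussian correlation, the search stays among near neighbors until a stage of order $N^{2/(d+2)}$, and then jumps a distance that does not shrink with $N$. At that stage every exact maximum distance rule keeps a positive fraction of the design. If the search is instead confined to the $M$ nearest candidates, with $n\ll M\ll N$ satisfying explicit growth conditions, the relative excess in reducible variance is asymptotic to $c\,(n/M)^{2/d}$. The constant $c$ is explicit, and no sub-design of these candidates has a smaller one. The greedy sub-design is then a ball of neighbors together with satellites near spheres of Chebyshev radii. A thinned candidate set, of any size growing faster than $n$, attains the same bound.

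## 1 Introduction

Gaussian process (GP) models are a standard way to predict the output of an expensive simulator. Exact prediction from $N$ runs costs $O(N^3)$ operations, so large experiments call for approximation. Gramacy and Apley (2015) predict at each location from a small sub-design, built by repeatedly adding the run that most reduces the predictive variance. Most of the effort goes into finding that run.

Two remedies restrict the search by distance. Sung, Gramacy and Haaland (2016), SGH below, derive a radius beyond which no candidate can be the best, so their pruned search is exact. Gramacy and Haaland (2016) discuss searching only a fixed number of nearest neighbors, which is inexact. It is natural to ask how much a sharper radius could save, and how much accuracy a smaller one would cost.

This paper treats both questions for dense, locally uniform designs in fixed dimension. The model has a fixed positive nugget, as in Gramacy and Apley (2015). It meets the assumptions of SGH's radius theorem, although their numerical examples have no nugget. For the Gaussian correlation, no exact radius avoids examining a positive fraction of the design once $n$ exceeds a constant multiple of $N^{2/(d+2)}$. For a window of $M$ candidates, and under growth conditions on $n$ and $M$, a lower bound on the variance holds for *every* way of choosing $n$ of them. Greedy search attains this bound, including its second-order constant. Further savings come from thinning the distant candidates.

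Section 2 gives the model and reviews earlier work. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 discusses their scope. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Gaussian Process Model

Place the prediction location at the origin of $\mathbb R^d$, and transform the inputs linearly so that the correlation is isotropic. The response is
$$Y(u)=Z(u)+\varepsilon(u).$$
Here $Z$ is a centered GP with unit variance and correlation $K$, and the errors are independent $N(0,\eta)$ variables, independent of $Z$. The nugget $\eta>0$ and the dimension $d$ are fixed. The main case is the Gaussian correlation $K(u,u')=\exp(-|u-u'|^2/2)$. Some results also cover Matérn correlations of smoothness $\nu$.

For a sub-design $A$ with responses $Y_A$, the variance for predicting a new response at the origin is $\eta+v(A)$, where
$$v(A)=\operatorname{Var}\{Z(0)\mid Y_A\}.$$
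All comparisons concern this reducible part $v(A)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$, and put $\kappa(u)=K(0,u)$. In the Gaussian case, $\mathcal H$ contains every polynomial multiple of $\kappa$ (Steinwart et al., 2006). In the Matérn case it is the Sobolev space of order $\nu+d/2$ (Wendland, 2004). The derivatives of order $m$ of $f\in\mathcal H$ are bounded by $C_m\|f\|$, for all $m$ in the first case and for $m<\nu$ in the second.

Let $\mathcal X$ be the full design of $N$ distinct points, and let $B(\rho)$ be the closed ball of radius $\rho$ about the origin. Limits are taken as $N\to\infty$. The following condition is assumed throughout.

**(D)** There are constants $a,\rho_0>0$ and a sequence $1\le\ell=N^{o(1)}$ with the following property. Put
$$r_m=\{m/(aN)\}^{1/d}.$$
Every ball of radius $r_m$ inside $B(\rho_0)$ contains $(1+o(1))m$ design points, uniformly over such balls and over real $m\ge\ell$.

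Regular grids on a box containing $B(\rho_0)$ satisfy (D). So do independent uniform samples, almost surely, by Chernoff's bound for cubes of volume $(\log N)^2/N$. The *window* $W_M=\mathcal X\cap B(r_M)$ consists of the $(1+o(1))M$ nearest neighbors of the origin, provided $M\ge \ell$ and $r_M\le\rho_0$.

### 2.2 Local Gaussian Process Approximation

Greedy search over a candidate set $\mathcal C\subseteq\mathcal X$ starts from $X_0=\emptyset$ and sets
$$x_{j+1}\in\operatorname*{arg\,min}_{u\in\mathcal C\setminus X_j}v(X_j\cup\{u\}),\qquad X_{j+1}=X_j\cup\{x_{j+1}\}.$$
Ties are broken arbitrarily. The search is *exhaustive* if $\mathcal C=\mathcal X$. Its first point is a nearest neighbor, as in Algorithm 1 of SGH.

Vecchia (1988) and Stein et al. (2004) noted that nearest neighbors need not form the best conditioning set. Gramacy and Haaland (2016) found numerically that greedy sub-designs mix neighbors with distant "satellite" points, and warned that a small window could exclude the satellites. Allison et al. (2026) prove consistency and convergence rates for nearest-neighbor GP regression with noise, but those results do not concern greedy selection. General guarantees for greedy selection (Chamon and Ribeiro, 2017; Das and Kempe, 2018) control the total variance reduction up to a factor. They do not resolve a remaining variance of order $1/n$.

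Several ideas used below come from optimal design. Test-function lower bounds go back to Elfving (1952). Chebyshev points support optimal polynomial designs in Hoel and Levine (1964) and Studden (1968). Wynn (1970) analyzed adding one point at a time, and Wynn (1982) studied designs with a bounded density. The nearest-neighbor constant in Corollary 1 is the classical variance constant of local polynomial fitting with a uniform kernel (see Fan and Gijbels, 1996). In the present problem the model is infinite-dimensional, and each greedy step uses up a candidate.

## 3 Limits of Reduced Search

It is convenient to work with
$$I(A)=\eta/v(A),\qquad D(A)=\eta+|A|-I(A).$$
Taking $n$ replicates at the origin would give $I=\eta+n$. Thus $D(A)$ is the number of observations effectively lost by sampling elsewhere. Define also
$$f_A(u)=\frac{\operatorname{Cov}\{Z(u),Z(0)\mid Y_A\}}{v(A)},\qquad s_A(u)=\operatorname{Var}\{Z(u)\mid Y_A,Z(0)\}\le1-\kappa(u)^2 .$$
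The next proposition collects standard identities in the form needed. It is proved in Appendix 6.1.

**Proposition 1.** *For every finite $A$,*
$$I(A)=\min\Big\{\eta\|f\|^2+\sum_{u\in A}f(u)^2:\ f\in\mathcal H,\ f(0)=1\Big\},\tag{1}$$
*and the minimum is attained at $f_A$. For $u\notin A$,*
$$I(A\cup\{u\})-I(A)=G_A(u):=\frac{f_A(u)^2}{1+s_A(u)/\eta}.\tag{2}$$
*Moreover,*
$$D(A)\ge\eta(\|f_A\|^2-1)+\sum_{u\in A}\{1-\kappa(u)^2\},\tag{3}$$
*and both terms on the right are nonnegative.*

Greedy search therefore maximizes $G_{X_j}$. Every $n$-point design has $v\ge\eta/(n+\eta)$. A sequence of designs with $n\to\infty$ will be called *efficient* if $nv/\eta\to1$.

### 3.1 Exact Maximum Distance Rules

At stage $j+1$, let $d_{\min}(u)$ be the distance from $u$ to $\{0\}\cup X_j$. A *maximum distance rule* chooses a radius $y$ at each stage and searches
$$T_y(X_j)=\{u\in\mathcal X\setminus X_j:\ d_{\min}(u)\le y\}.$$
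The rule is *exact* if this set always contains a point that exhaustive search could select. Theorem 1 of SGH supplies one such radius. Here the radius may be chosen in any way, even with knowledge of the answer.

For $t>0$ and $\lambda\ge0$, let
$$q(t,\lambda)=\frac{\{t\lambda/(2\eta)-1\}_+^2}{e^t+t/(\eta+\lambda)+(e^t-1-t)/\eta}.\tag{4}$$
Let $\Lambda(t)$ be the value of $\lambda$ at which $q(t,\lambda)=1$. Appendix 6.2 shows that $\Lambda$ has a unique minimizer, written $\rho_\eta^2$, and proves the following theorem.

**Theorem 1.** *Let $K$ be Gaussian, fix $\eta>0$, assume (D), and put $\rho_1=\min(\rho_0,\rho_\eta)$. There are constants $0<c<C$ such that, for large $N$, exhaustive search has a stage $J$ with*
$$cN^{2/(d+2)}\le J\le CN^{2/(d+2)}$$
*and the following properties.*

*(a) For every $j<J$, $|x_j|\le Cr_{j+\ell}$.*

*(b) At stage $J$, $d_{\min}(x_J)\ge\rho_1-o(1)$. If $\rho_0\ge\rho_\eta$, then $d_{\min}(x_J)\to\rho_\eta$.*

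*Consequently, every exact maximum distance rule has*
$$|T_y(X_{J-1})|\ge(a\rho_1^d-o(1))N .$$

Before stage $J$, the $O(j+\ell)$ nearest neighbors suffice for exact search. At stage $J$, the number of candidates becomes proportional to $N$. If the design fills exactly a ball $B(\rho_0)$ with $\rho_0\le\rho_\eta$, only $o(N)$ candidates can be discarded at that stage.

The jump length $\rho_\eta$ depends only on the nugget, and it decreases very slowly:
$$\rho_\eta\sim(162\,\eta)^{1/8}\qquad\text{as }\eta\to0.\tag{5}$$

### 3.2 Search in a Window

Now give up exactness and choose $n$ points from $W_M$. Throughout this subsection,
$$n/\ell\to\infty,\qquad n/M\to0,\qquad M/N\to0,\tag{6}$$
and
$$r=r_n,\qquad\rho=r_M,\qquad\gamma=(r/\rho)^2=(n/M)^{2/d}.$$
A candidate set $\mathcal C$ *covers the window* if two conditions hold:

- It contains $\mathcal X\cap B(3r)$.
- For each fixed $\epsilon>0$ and all large $N$, it has more than $n$ points in every ball of radius $\epsilon\rho$ inside $B(\rho)$.

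Both $W_M$ and $\mathcal X$ cover the window. The next theorem is proved in Appendix 6.3.

**Theorem 2.** *Fix $\eta>0$ and an integer $k\ge1$. Let $K$ be Gaussian, or Matérn with $\nu>2k+2$. Assume (D) and (6), and put*
$$c_k=\frac{4k^2d}{d+2}.$$

*(a) If $n\gamma\rho^{4k}\to\infty$, then uniformly over all $n$-point sets $A\subseteq W_M$,*
$$v(A)\ge\frac\eta n\Big\{1+(c_k-o(1))\Big(\frac nM\Big)^{2/d}\Big\}.$$

*(b) If $n\gamma\rho^{4k+4}\to0$, then greedy search over any candidate set covering the window gives*
$$v(X_n)\le\frac\eta n\Big\{1+(c_k+o(1))\Big(\frac nM\Big)^{2/d}\Big\}.$$

For example, take $n\asymp N^\alpha$ and $M\asymp N^\beta$ with $0<\alpha<\beta<1$, and let
$$\zeta=\frac{\alpha d-2(\beta-\alpha)}{4(1-\beta)}.$$
If $\zeta>1$ is not an integer, both growth conditions hold with $k=\lfloor\zeta\rfloor$. Batch selection, exchange steps and even a search over all subsets of the window then cannot improve the constant achieved by greedy search.

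The lower bound also determines the radial structure of any design that attains it. The proof is in Appendix 6.4.

**Theorem 3.** *Under the assumptions of Theorem 2(a), let $A\subseteq W_M$ be $n$-point sets with $nv(A)/\eta\le1+(c_k+o(1))\gamma$. Then $|A\,\triangle\,W_n|=o(n)$. For each sufficiently small fixed $\epsilon>0$ and $i=1,\dots,k$, the number of points of $A$ within $\epsilon\rho$ of the sphere of radius $\rho\sin(i\pi/2k)$ is*
$$\Big\{\frac d{d+2}\cdot\frac{e_i}{\sin^2(i\pi/2k)}+o(1)\Big\}n\gamma,$$
*where $e_i=2$ for $i<k$ and $e_k=1$. Only $o(n\gamma)$ other points of $A$ lie outside $B(\epsilon\rho)$.*

When both growth conditions hold, Theorem 3 applies to greedy search over $W_M$. The central ball averages out the noise, and the satellites correct the resulting bias. The outermost sphere is the boundary of the window, so the search uses nearly the most distant candidates it is offered.

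### 3.3 Exhaustive and Thinned Search

Call $|\mathcal X\cap B(|u|)|$ the *rank* of a design point $u$. It is the size of the smallest window containing $u$. The following consequences are proved in Appendix 6.5.

**Corollary 1.** *Let $K$ be Gaussian, fix $\eta>0$, assume (D), and let $n\asymp N^\alpha$ with $0<\alpha<1$.*

*(a) Exhaustive search is efficient, with $nv(X_n)/\eta\le1+N^{-2(1-\alpha)/d+o(1)}$.*

*(b) If $\alpha>4/(d+4)$, greedy search over a window $W_M$ with at least $n$ points is efficient if and only if $M/n\to\infty$.*

*(c) Suppose $\alpha d/\{4(1-\alpha)\}$ is not an integer, and let $m$ be its integer part. Then the $n$ nearest neighbors have*
$$nv/\eta\to\binom{m+d/2}{m}^2 .$$

*(d) If $d\ge2$ and $\alpha>2/(d+2)$, the average rank of the $n$ points chosen by exhaustive search is $N^{1-2(1-\alpha)/d+o(1)}$.*

Part (d) gives the average number of candidates needed to reproduce exhaustive search with the best possible centered window at each stage.

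Theorem 2(b) needs only a few of the distant candidates, which suggests the following procedure.

> **Algorithm 1: Thinned search.**
> 1. Put every design point of $B(3r)$ in $\mathcal C$.
> 2. Choose any sequence $\epsilon_N\to0$. For each point of the lattice $\epsilon_N\rho\,\mathbb Z^d$ in $B(\rho)$, add its $n+1$ nearest design points to $\mathcal C$.
> 3. Run $n$ stages of greedy search over $\mathcal C$.

Under (D) and (6), the points added in Step 2 lie within $2r=o(\rho)$ of their lattice point. Hence $\mathcal C$ covers the window. Its size is $O(n\epsilon_N^{-d})$, which can exceed $n$ by an arbitrarily slowly growing factor. Table 1 compares the methods.

| Method | Candidates | $nv/\eta$ |
|---|---|---|
| Nearest neighbors | $n$ | $\binom{m+d/2}{m}^2+o(1)$ |
| Window, greedy or optimal | $(1+o(1))M$ | $1+(c_k+o(1))\gamma$ |
| Thinned search | $O(n\epsilon_N^{-d})$ | at most $1+(c_k+o(1))\gamma$ |
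| Any exact maximum distance rule | order $N$ at some stage | at most $1+r^2N^{o(1)}$ |

*Table 1: Gaussian correlation with a fixed nugget, under the conditions of Corollary 1(c) and both parts of Theorem 2.*

## 4 Examples

The examples evaluate the limiting formulas for the Gaussian correlation. They are not simulations, and the limits may be approached slowly when the nugget is small.

### 4.1 A two-dimensional problem

Take a regular grid on $[-1,1]^2$, so that $\rho_0=1$ and $a=\pi/4$, and let $\eta=10^{-4}$. Solving equations (15) of Appendix 6.2 gives $\rho_\eta\approx0.58$. The search selects near neighbors for a number of stages of order $\sqrt N$, and then selects a point at about this distance. In the limit, every exact maximum distance rule keeps at least 26% of the grid at that stage.

### 4.2 A six-dimensional problem

Take $d=6$ and $n\sim N^{1/2}$. The first satellite appears at a stage of order $N^{1/4}$, and the points chosen by exhaustive search have average rank $N^{5/6+o(1)}$. In the limit, the nearest-neighbor design has 16 times the reducible variance of the greedy design.

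A window with $M\sim N^{3/4}$ has $\zeta=5/2$, so $k=2$. Its best sub-design has
$$nv/\eta=1+(12+o(1))N^{-1/12}.$$
Greedy search attains this value. It places about $3N^{5/12}$ satellites near radius $\rho/\sqrt2$ and about $\tfrac34N^{5/12}$ near radius $\rho$. Algorithm 1 attains the same bound with $O(N^{1/2}\log N)$ candidates.

## 5 Conclusion and Discussion

For the Gaussian correlation with a fixed nugget, no sharper radius can keep the candidate set of SGH's maximum distance method sublinear in $N$ through the first $CN^{2/(d+2)}$ stages. Under the conditions of Theorem 2, truncating the search has a relative cost of $c_k(n/M)^{2/d}$. This cost is due to the window, and a better optimizer cannot remove it.

The results are asymptotic. They assume known correlation parameters and a prediction location interior to the design, and they do not cover a zero or vanishing nugget. Theorem 2 leaves the constant open at the transitions between consecutive values of $k$. The lower bounds concern pruning by distance. They do not bound the smaller set left by SGH's feature approximation step, or the cost of arbitrary search algorithms.

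## 6 Appendices

Constants $c$ and $C$ may change from line to line and do not depend on $N$.

### 6.1 Proof of Proposition 1

The posterior covariance is
$$K_A(u,u')=K(u,u')-K(u,A)\{K(A,A)+\eta\,\mathrm{Id}\}^{-1}K(A,u').$$
Substitution shows that it is the reproducing kernel of $\mathcal H$ for the squared norm $\mathcal E(f)/\eta$, where $\mathcal E(f)=\eta\|f\|^2+\sum_Af(u)^2$. The least squared norm subject to $f(0)=1$ is therefore $1/K_A(0,0)$, attained at $f_A$. This proves (1).

Given $Y_A$, the variable $Y(u)$ is $f_A(u)Z(0)$ plus an independent normal variable with variance $\eta+s_A(u)$. Observing it adds $f_A(u)^2/\{\eta+s_A(u)\}$ to the precision of $Z(0)$. This proves (2).

The minimizer $f_A$ is $\mathcal E$-orthogonal to the functions vanishing at the origin. Hence
$$\mathcal E(\kappa)-I(A)=\mathcal E(\kappa-f_A)\ge\eta\|\kappa-f_A\|^2=\eta(\|f_A\|^2-1).$$
Since $\mathcal E(\kappa)=\eta+\sum_A\kappa(u)^2$, this gives (3). ∎

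### 6.2 Proof of Theorem 1

**Step 1: the function $\Lambda$.** For fixed $t$, the function $q(t,\cdot)$ vanishes up to $2\eta/t$ and then increases strictly to infinity. Thus $\Lambda$ is well defined and continuous. It satisfies $\Lambda(t)\ge2\eta(1+e^{t/2})/t$, so it diverges at both ends of $(0,\infty)$.

Put $E(t)=(e^t-1)/t$. By (4), $\lambda-\Lambda(t)$ has the same sign as
$$h_\lambda(t)=\frac{\lambda^2t}{4\eta^2}-\frac\lambda\eta-\frac1{\eta+\lambda}+\frac1\eta-\Big(1+\frac1\eta\Big)E(t).$$
This function is strictly concave in $t$. Therefore $\Lambda(t)<\max\{\Lambda(t_1),\Lambda(t_2)\}$ whenever $t_1<t<t_2$. It follows that $\Lambda$ has a unique minimizer $\rho_\eta^2$ and decreases strictly on $(0,\rho_\eta^2]$. Put $\bar\lambda=\Lambda(\rho_1^2)$.

**Step 2: the gain for a concentrated design.** Let
$$\psi(u)=e^{-|u|^2/2}\big(u^{\otimes m}/\sqrt{m!}\big)_{m\ge1}.$$
Then $Z(u)=\kappa(u)Z(0)+\langle\xi,\psi(u)\rangle$, where the coordinates of $\xi$ are independent standard normal variables, independent of $Z(0)$. Define
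$$\Gamma=\eta\,\mathrm{Id}+\sum_{u\in A}\psi(u)\psi(u)^T,\qquad b=\sum_{u\in A}\kappa(u)\psi(u),\qquad w=-\Gamma^{-1}b.$$
Conditioning $\xi$ on $Y_A$ and $Z(0)$ gives
$$f_A=\kappa+\langle w,\psi\rangle,\qquad s_A/\eta=\langle\psi,\Gamma^{-1}\psi\rangle.$$
Let $g\in\mathbb R^d$ be the first block of $w$. Put $\Sigma=\sum_Auu^T$ and $P=(\eta\,\mathrm{Id}+\Sigma)^{-1}$, and let $\lambda$ be the largest eigenvalue of $\Sigma$.

Call $A$ *$\epsilon$-tight* if $A\subset B(\epsilon)$, $|g|\le\epsilon$ and $\lambda\le\bar\lambda+1$. In Steps 2 and 3, $A$ is $\epsilon$-tight with $\epsilon$ small, and implied constants depend only on $d$, $\eta$ and $\rho_0$.

Since $\sum_A|u|^3=O(\epsilon)$, we have $\Gamma=P^{-1}\oplus\eta\,\mathrm{Id}+O(\epsilon)$ in operator norm. Likewise, the blocks of $b$ after the first are $(\Sigma/\sqrt2,0,\dots)+O(\epsilon)$. The corresponding rows of $\Gamma w=-b$ show that the blocks of $w$ after the first are $-\eta^{-1}(\Sigma/\sqrt2,0,\dots)+O(\epsilon)$. Thus for all $u$, with $t=|u|^2$,
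$$e^{t/2}f_A(u)=1+g^Tu-\frac{u^T\Sigma u}{2\eta}+O\big(\epsilon\sqrt{e^t-1-t}\big),$$
$$e^t\{1+s_A(u)/\eta\}=e^t+u^TPu+\frac{e^t-1-t}\eta+O\big(\epsilon(e^t-1)\big).$$

Two expansions follow. First, uniformly on $\mathbb R^d$,
$$G_A(u)=\bar G(u)+O(\epsilon),\qquad\bar G(u)=\frac{\{1-u^T\Sigma u/(2\eta)\}^2}{e^t+u^TPu+(e^t-1-t)/\eta}.\tag{7}$$
Separating the two signs of $1-u^T\Sigma u/(2\eta)$ gives
$$\bar G(u)\le\max\{e^{-t},q(t,\lambda)\},\tag{8}$$
while $\bar G(u)\ge q(t,\lambda)$ along a leading eigenvector of $\Sigma$. Second, for $|u|\le2\epsilon$,
$$G_A(u)=1+2g^Tu-u^THu+O(\epsilon|u|^2),\qquad H=\mathrm{Id}+\Sigma/\eta+P.\tag{9}$$

**Step 3: one greedy step.** Let $A=X_j$, and suppose $2r_{j+\ell}\le\epsilon\le\rho_0/2$. The ball of radius $2r_{j+\ell}$ about $H^{-1}g$ lies in $B(2\epsilon)$. By (D) it holds more than $j$ design points, so one of them is unchosen. Completing the square in (9) at this point gives, for small $\epsilon$,
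$$G_A(x_{j+1})\ge1+c|g|^2-Cr_{j+\ell}^2.\tag{10}$$

Suppose that $u=x_{j+1}$ lies in $B(\epsilon)$, and use primes for quantities after it is added. The identity $\Gamma'(w'-w)=-f_A(u)\psi(u)$ gives
$$g'=g-Pu+O(\epsilon|u|).$$
Set $L=g^TP^{-1}g$, which is comparable to $|g|^2$. Then
$$L'=L-2g^Tu+u^TPu+O\big(\epsilon(|g|^2+|u|^2)\big).$$
Adding (9) and using $H-P\succeq\mathrm{Id}$ yields
$$L'-L+G_A(u)-1\le-|u|^2+O\big(\epsilon(|g|^2+|u|^2)\big).$$
Together with (10), this gives constants $c_0\in(0,1)$ and $C_0$ such that, for small $\epsilon$,
$$L'+|u|^2/2\le(1-c_0)L+C_0r_{j+\ell}^2.\tag{11}$$

**Step 4: the stages before the jump.** Fix $\epsilon\le1/2$ small enough for Step 3, with $\epsilon^2(\bar\lambda+1)\le2\eta$. Write $\lambda_j$ and $L_j$ for the values at $X_j$. Let $J$ be the first $j$ with $|x_j|>\epsilon$ or $\lambda_j>\bar\lambda+1$. Since $x_1$ is a nearest neighbor, $J\ge2$ for large $N$.

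Take $j_0=\lceil CN^{2/(d+2)}\rceil$. By (D), at least a third of any $j_0$ design points lie outside $B(r_{j_0/2})$. For large $C$, their squared norms sum to more than $d(\bar\lambda+1)$. Hence $J\le j_0$, and $r_{j+\ell}\to0$ uniformly over $j\le J$.

Starting from $L_0=0$, induction using (11) gives
$$L_j+|x_j|^2/2\le(C_0/c_0)\,r_{j+\ell}^2,\qquad1\le j<J.\tag{12}$$
At each stage, (12) ensures the tightness needed to apply (11) again. This proves (a). It also shows that all $X_j$ with $j<J$ are $o(1)$-tight. By (7),
$$G_{X_j}=\bar G+o(1)\quad\text{uniformly on }\mathbb R^d\text{ and over }j<J.\tag{13}$$

**Step 5: the jump.** Fix $\delta>0$, and suppose that $j<J$ and $\lambda_j\ge\bar\lambda+\delta$. At radius $\rho_1$ along a leading eigenvector,
$$\bar G\ge q(\rho_1^2,\bar\lambda+\delta)>1.$$
By (D), an unchosen design point lies within $o(1)$ of this location. The functions $\bar G$ are equicontinuous there, so (13) shows that this point has gain bounded away from $1$ from above. On $B(\epsilon)$ we have $q=0$, so (8) and (13) bound the gain by $1+o(1)$. Therefore $|x_{j+1}|>\epsilon$, and $j=J-1$.

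It follows that $\lambda_{J-2}<\bar\lambda+\delta$ for large $N$. Since $\delta$ is arbitrary and $|x_{J-1}|\to0$, we obtain $\lambda_{J-1}\le\bar\lambda+o(1)$. If $|x_J|\le\epsilon$, then $\lambda_J\le\bar\lambda+1$, contrary to the definition of $J$. Thus $|x_J|>\epsilon$.

By (10), the gain at $x_J$ is at least $1-o(1)$. Equations (8) and (13) now give $q(|x_J|^2,\lambda_{J-1})\ge1-o(1)$. In particular $|x_J|$ is bounded, and every limit point $(t,\lambda)$ of $(|x_J|^2,\lambda_{J-1})$ satisfies
$$\Lambda(t)\le\lambda\le\Lambda(\rho_1^2).\tag{14}$$
By Step 1, $t\ge\rho_1^2$, with equality when $\rho_1=\rho_\eta$. Part (a) gives $d_{\min}(x_J)=|x_J|-o(1)$, so (b) follows.

By (14), $\lambda_{J-1}$ is bounded away from zero. By (12), it is at most $CJr_{J+\ell}^2$. Hence $J\ge cN^{2/(d+2)}$.

Finally, an exact rule produces an exhaustive greedy sequence, and its radius at stage $J$ is at least $d_{\min}(x_J)$. Its candidate set therefore contains every unchosen point of $B(\rho_1-o(1))$. Condition (D) and $J=o(N)$ give the stated count. ∎

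**Derivation of (5).** At $t=\rho_\eta^2$ and $\lambda=\Lambda(t)$, both $h_\lambda$ and $h_\lambda'$ vanish. With $\tau=\lambda/\eta$, these equations read
$$\tau^2=4(1+1/\eta)E'(t),\qquad(1+\eta)\{tE'(t)-E(t)+1\}=\eta+\eta\tau+\frac1{1+\tau}.\tag{15}$$
As $\eta\to0$, the last right-hand side is $O(\sqrt{\eta E'(t)})$, because $E'\ge1/2$. The ratio $(tE'-E+1)/\sqrt{E'}$ is positive on $(0,\infty)$ and diverges as $t\to\infty$, so $t\to0$. Then $\tau\sim\sqrt{2/\eta}$ and $t^2/6\sim3\sqrt{\eta/2}$, which is (5).

### 6.3 Proof of Theorem 2

**Part (a).** In the Gaussian case let $\chi=\kappa$. In the Matérn case let $\chi$ be smooth and compactly supported, with $|\chi|\le\chi(0)=1$. Write $t_u=|u|^2/\rho^2$.

Let $Q$ be a polynomial of degree at most $k$, with bounded coefficients and $Q(0)\ge1$. The function $\chi(u)Q(t_u)$ has norm $O(\rho^{-2k})$, so (1) gives
$$I(A)\le O(\rho^{-4k})+Q(0)^{-2}\sum_{u\in A}Q(t_u)^2.\tag{16}$$
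By assumption, the first term is $o(n\gamma)$.

Let $S$ be the shifted Chebyshev polynomial, given on $[0,1]$ by $S(t)=\cos\{k\arccos(1-2t)\}$. It has $S(0)=1$ and $S'(0)=-2k^2$. Put
$$p(t)=S\Big(\frac{t-\gamma}{1-\gamma}\Big).$$
Then $p^2\le1$ on $[\gamma,1]$, and uniformly on $[0,\gamma]$,
$$p(t)^2=1+(4k^2+o(1))(\gamma-t).$$
By (D),
$$\sum_{u\in W_n}(\gamma-t_u)=\gamma\int_0^1|\mathcal X\cap B(r\sqrt y)|\,dy=\Big(\frac2{d+2}+o(1)\Big)n\gamma.\tag{17}$$

Define $\Delta(A)=\sum_{u\in A\triangle W_n}|p(t_u)^2-1|$. The quantity $p(t_u)^2-1$ is nonnegative on $W_n$ and nonpositive on the rest of $W_M$. Hence
$$\sum_{u\in A}p(t_u)^2=n+\sum_{u\in W_n}\{p(t_u)^2-1\}-\Delta(A).$$
Since $p(0)^{-2}=1-(4k^2+o(1))\gamma$, equation (17) gives
$$p(0)^{-2}\sum_{u\in A}p(t_u)^2=n-(c_k+o(1))n\gamma-(1+o(1))\Delta(A),\tag{18}$$
uniformly in $A$. Taking $Q=p$ in (16) proves (a).

**Part (b).** Fix a small $\delta\in(0,1/2)$. We first prove a bound for one step.

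*Claim.* For large $N$, let $A$ be any set with $|A|=j<n$ and $D(A)\le4k^2n\gamma$. Put $j'=\max(j,\delta n)$ and $\tau=(1+\delta)r_{j'}/\rho$. Then
$$\max_{u\in\mathcal C\setminus A}G_A(u)\ge1-(4k^2+3\delta)\tau^2.\tag{19}$$

We may assume that the maximum is less than $1$. All estimates below are uniform in $A$. Let $F(z)=f_A(\rho z)$, and let $\Pi$ be its Taylor polynomial of degree $2k+1$ at the origin. By (3), $\|f_A\|^2\le1+Cn\gamma$. Therefore
$$\|F-\Pi\|_{C^3(B(1))}\le C\|f_A\|\rho^{2k+2}=o(1).$$

Since $s_A(u)\le C|u|^2$, the inequality $G_A(u)<1$ gives $|\Pi(u/\rho)|\le1+o(1)$ at every unchosen candidate in $B(\rho)$. Because $\mathcal C$ covers the window, these rescaled candidates form an $o(1)$-net of $B(1)$. Polynomials of fixed degree satisfy $\sup|\nabla\Pi|\le C\sup|\Pi|$ on $B(1)$. It follows that
$$\sup_{B(1)}|\Pi|\le1+o(1),\qquad\|F\|_{C^3(B(1))}=O(1).$$

For a unit vector $e$, the even part of $y\mapsto\Pi(ye)$ is $Q_e(y^2)$, where $Q_e$ has degree at most $k$. Markov's inequality (Rivlin, 1990) states that $|Q_e'(0)|\le2k^2\max_{[0,1]}|Q_e|$. The quadratic Taylor term of $F$ is therefore at least $-(2k^2+o(1))|z|^2$. With $g=\nabla F(0)$ and $\omega=2k^2+\delta$, we obtain for large $N$
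$$F(z)\ge1+g^Tz-\omega|z|^2,\qquad|z|\le2\tau.$$

The right side is at least $1-\omega\tau^2$ on the ball with center $z_0=g/(2\omega)$ and radius $(|z_0|^2+\tau^2)^{1/2}$. Let $z_1$ be the point of $B(\tau)$ nearest to $z_0$. Since $|z_1-z_0|+\tau=\max(\tau,|z_0|)$, that ball contains the ball of radius $\tau$ about $z_1$.

This smaller ball lies in $B(2\tau)$. After rescaling by $\rho$, it lies in $B(3r)$ and holds $(1+o(1))(1+\delta)^dj'>j$ design points. One of them is an unchosen candidate $u$, and
$$G_A(u)\ge\frac{(1-\omega\tau^2)^2}{1+C\rho^2\tau^2}.$$
Since $\rho\to0$, this proves the claim.

Now $D(X_0)=0$ and $D(X_{j+1})-D(X_j)=1-G_{X_j}(x_{j+1})$. As long as the claim applies at the earlier stages, summing (19) gives
$$D(X_j)\le(4k^2+3\delta)(1+\delta)^2\,\gamma\sum_{i=0}^{n-1}\max(i/n,\delta)^{2/d}.$$
The sum is at most $n\{d/(d+2)+\delta\}$. For small $\delta$, the whole bound is below $4k^2n\gamma$, so by induction the claim applies at every stage. Letting $\delta\downarrow0$ after $N\to\infty$ gives
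$$D(X_n)\le(c_k+o(1))n\gamma.\tag{20}$$
Since $I(X_n)\ge n-D(X_n)$, part (b) follows. ∎

### 6.4 Proof of Theorem 3

Keep the notation of Appendix 6.3(a). The hypothesis gives $I(A)\ge n-(c_k+o(1))n\gamma$. By (16) and (18), $\Delta(A)=o(n\gamma)$.

Taking $Q(t)=1-t$ in (16) and using $(1-t)^2\le1-t$ gives $\sum_At_u=O(n\gamma)$. The measures
$$\mu_N=\frac1{n\gamma}\sum_{u\in A}t_u\,\delta_{t_u}$$
on $[0,1]$ thus have bounded mass. Let $\mu$ be any weak limit point. Since $p\to S$ uniformly and $\Delta(A)=o(n\gamma)$, the measure $\mu$ is supported where $S^2=1$. These are the points $\tau_i=\sin^2(i\pi/2k)$, $0\le i\le k$, and $S(\tau_i)=(-1)^i$.

For small fixed $\epsilon>0$ and large $N$,
$$|p(t)^2-1|\ge|t-\gamma|,\qquad0\le t\le\epsilon.\tag{21}$$
Combining this with (17) gives
$$\sum_{u\in A:\,t_u\le\epsilon}(t_u-\gamma)=-\Big(\frac2{d+2}+o(1)\Big)n\gamma.$$
The sum has $n-O(n\gamma)$ terms, so $\mu\{0\}=d/(d+2)$.

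Next take $Q(t)=p(t)+y\,t\,h(t)$ in (16), where $y$ is a fixed real number and $h$ is a fixed polynomial of degree less than $k$. Using (18) and passing to the limit gives
$$0\le2y\int Sh\,d\mu+y^2\int t\,h(t)^2\,d\mu(t).$$
This holds for every $y$, so
$$\sum_{i=0}^k(-1)^i\mu\{\tau_i\}h(\tau_i)=0.$$
These equations have rank $k$ in $k+1$ unknowns, so they determine the masses up to a common factor. The weights $(1,2,\dots,2,1)$ solve them, by the discrete orthogonality of $\cos(i\pi)$ and $\cos(mi\pi/k)$ for $0\le m<k$. Hence $\mu\{\tau_i\}=e_id/(d+2)$ for $i\ge1$. The limit is unique, and dividing these masses by $\tau_i$ gives the satellite counts.

Finally, fix $\delta>0$. By (21), only $o(n)$ points of $A\triangle W_n$ have $t_u\le\epsilon$ and $|t_u-\gamma|\ge\delta\gamma$. Only $O(n\gamma)$ have $t_u>\epsilon$. By (D), at most $C\delta n+o(n)$ design points have $|t_u-\gamma|<\delta\gamma$. Letting $\delta\downarrow0$ gives $|A\triangle W_n|=o(n)$. ∎

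### 6.5 Proof of Corollary 1

Write $r=r_n\asymp N^{-(1-\alpha)/d}$.

**(a)** Take $\rho=N^{-\epsilon}$ with $\epsilon>0$ small, and choose $k$ large enough for Theorem 2(b). The full design covers this window, so (20) gives $D(X_n)=O(nr^2N^{2\epsilon})$. Since $\epsilon$ is arbitrary,
$$D(X_n)\le nr^2N^{o(1)},\tag{22}$$
which proves (a).

**(b)** If $M/n\to\infty$, then $W_M$ covers the window of size $\min(M,n\log N)$. Theorem 2(b) with large $k$ gives efficiency.

Conversely, suppose that along a subsequence $M/n$ is bounded and $nv/\eta\to1$. Choose $M'\ge M$ with $M'/n\to\infty$ so slowly that $M'/N\to0$ and $|nv/\eta-1|=o((n/M')^{2/d})$. Since $nr^4\to\infty$, Theorem 2(a) applies to $W_{M'}$ with $k=1$, and gives a contradiction.

**(c)** The assumption gives $nr^{4m}\to\infty$ and $nr^{4m+4}\to0$. Let $A$ be the $n$ nearest neighbors. By (D), the empirical measure of $A/r$ converges to the law of a uniform point $U$ in $B(1)$. Put
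$$\theta=\min\{\mathbb E\,Q(|U|^2)^2:\ \deg Q\le m,\ Q(0)=1\}.$$
Inequality (16), with $(r,m)$ in place of $(\rho,k)$, gives $\limsup I(A)/n\le\theta$.

For the reverse bound, $\eta\|f_A\|^2\le I(A)\le\eta+n$. Taylor's theorem then gives $f_A(rz)=\Pi(z)+o(1)$ on $B(2)$, where $\deg\Pi\le2m+1$ and $\Pi(0)=1$. The empirical moment matrices converge to a positive definite limit. Hence $\liminf I(A)/n$ is at least the minimum of $\mathbb E\,\Pi(U)^2$ over such polynomials. Averaging $\Pi$ over the orthogonal group shows that this minimum is $\theta$.

The variable $|U|^2$ has density $(b+1)t^b$ on $[0,1]$, where $b=d/2-1$. Its orthonormal polynomials $\pi_i$ are shifted Jacobi polynomials (Szegő, 1975), and
$$\frac1\theta=\sum_{i=0}^m\pi_i(0)^2=\sum_{i=0}^m\frac{2i+b+1}{b+1}\binom{i+b}i^2=\binom{m+b+1}m^2,$$
where the last sum telescopes. This proves (c).

**(d)** For $d\ge2$, condition (D) bounds the rank of $u$ by $C\{N(1-\kappa(u)^2)+\ell\}$. By (3) and (22), the average rank is at most $N^{1+o(1)}r^2$.

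For the lower bound, take $\rho=N^{-\epsilon}$ with $\epsilon$ so small that $nr^2\rho^2\to\infty$. Let $n'$ be the number of selected points outside $B(\rho)$. The function $f(u)=\kappa(u)(1-|u|^2/\rho^2)$ satisfies
$$\sup f^2\le\|f\|^2\le C\rho^{-4},\qquad f(u)^2\le1-|u|^2/\rho^2\ \text{ on }B(\rho).$$
If $n'\le n/4$, condition (D) shows that the other selected points have $\sum|u|^2\ge cnr^2$. Then (1) gives
$$D(X_n)\ge cnr^2\rho^{-2}-C(n'+1)\rho^{-4}.$$
Comparison with (22) yields $n'\ge cnr^2\rho^2$. This bound also holds trivially if $n'>n/4$.

Each of these $n'$ points has rank at least $cN\rho^d$. The average rank is therefore at least $cN^{1-(d+2)\epsilon}r^2$. Since $\epsilon$ is arbitrarily small, (d) follows. ∎

## References

Allison, R., Maciazek, T. and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

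Chamon, L. F. O. and Ribeiro, A. (2017). Approximate supermodularity bounds for experimental design. *Advances in Neural Information Processing Systems* 30.

Das, A. and Kempe, D. (2018). Approximate submodularity and its applications: subset selection, sparse approximation and dictionary selection. *J. Mach. Learn. Res.* 19.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall.

Gramacy, R. B. and Apley, D. W. (2015). Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.* 24, 561–578.

Gramacy, R. B. and Haaland, B. (2016). Speeding up neighborhood search in local Gaussian process prediction. *Technometrics* 58, 294–303.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35, 1553–1560.

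Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Stein, M. L., Chi, Z. and Welty, L. J. (2004). Approximating likelihoods for large spatial data sets. *J. R. Stat. Soc. B* 66, 275–296.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 4635–4643.

Studden, W. J. (1968). Optimal designs on Tchebycheff points. *Ann. Math. Statist.* 39, 1435–1447.

Sung, C.-L., Gramacy, R. B. and Haaland, B. (2016). Exploiting variance reduction potential in local Gaussian process search. arXiv:1604.04980.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. R. Stat. Soc. B* 50, 297–312.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

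Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41, 1655–1664.

Wynn, H. P. (1982). Optimum submeasures with application to finite population sampling. In *Statistical Decision Theory and Related Topics III*, vol. 2. Academic Press.
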